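\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Positively curved convex bodies as error regions of $L^p$-fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a linear fitting problem with finitely many data, consider the values of $d\geq2$ chosen parameters that are compatible with an $L^p$-error of at most $1$. If this set is a convex body, it is a polytope for $p=1,\infty$ and an ellipsoid for $p=2$. We ask which convex bodies with $C^\infty$ boundary of positive curvature arise for the other exponents.

Every semialgebraic body of this kind arises for all sufficiently large $p\in\frac12+\N$. It is therefore an affine image of a slice of a single $\ell_p^n$-ball. For large even $p$ it arises if and only if the Zariski closure of its boundary has no second real sheet. A norm with a smooth, positively curved unit sphere is isometric to a quotient of a subspace of some $\ell_p^n$, $1\leq p\leq\infty$, if and only if an even power of it is an algebraic function with only one real branch. In particular, all high powers of a form with positive definite Hessian are partial minima of finite sums of even powers of linear forms.
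\end{abstract}

\section{Introduction}
A linear fitting problem with $n$ data has a vector of residuals $Ax+A'c-b\in\R^n$. Here $x\in\R^d$ contains the parameters of interest and $c$ contains the remaining ones, such as the offset of a line. The admissible values of $x$ form the convex set
\begin{equation}\label{eq:region}
B=\{x\in\R^d:\ \min_c\|Ax+A'c-b\|_p\leq1\}.
\end{equation}
We call such a set an \emph{$L^p$-region}. The number of data and the length of $c$ are arbitrary but finite. A bounded $L^p$-region is an affine image of an affine section of the unit ball of $\ell_p^n$.

The region is \emph{central} if $b=0$. A bounded central region is the unit ball of the norm
\begin{equation}\label{eq:norm}
\nu(x)=\min_c\|Ax+A'c\|_p .
\end{equation}
Up to isometry, these norms are exactly the quotients of subspaces of $\ell_p^n$, also called its \emph{subquotients}.

\subsection{Motivation for the study of $L^p$-regions}
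Let the rows of $A$ be points of the plane and let $A'$ be a column of ones. For a unit vector $x$, the number $\nu(x)$ is the least geometric $L^p$-distance from the points to a line with normal $x$. The optimal lines thus correspond to the points of $B$ farthest from the origin.

P\"uttmann \cite{P} found these lines for the vertices of an equilateral triangle and all $p$, in order to describe the passage between $p=1$, $2$ and $\infty$. At $p=4/3$ there is an optimal line in every direction, so $B$ is exactly a disc. Finitely many data can therefore produce a perfectly smooth region for $p\neq2$, and whether they do depends on the precise value of $p$. This raises the question of which smooth shapes can occur at all.

\subsection{Formulation of the problem}
An \emph{ovaloid} is a convex body in $\R^d$, $d\geq2$, whose boundary is $C^\infty$ and has positive Gauss curvature. We ask which ovaloids are $L^p$-regions.

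A semialgebraic $C^\infty$ manifold or function is called \emph{Nash}; it is automatically analytic \cite{BCR}. A connected Nash manifold $\Gamma$ has an irreducible real Zariski closure $V$. We say that $\Gamma$ has \emph{no second sheet} if $\dim(V\setminus\Gamma)<\dim\Gamma$. For the graph of an algebraic function, this means that the function has only one real branch over a generic point. Graphs of homogeneous functions are taken over $\R^d\setminus\{0\}$. Fractions are in lowest terms, and $p^*=\max\{p,\,p/(p-1)\}$.

We prove the following in subsection \ref{sub:theorems}. The meaning of ``large'' depends on the body.
\begin{itemize}
\item Every semialgebraic ovaloid is an $L^p$-region whenever $p^*$ is large and rational with even denominator (Theorem \ref{thm:all}).
\item If $p^*$ is large and rational with even numerator, a semialgebraic ovaloid is an $L^p$-region exactly when its boundary has no second sheet (Theorem \ref{thm:even}).
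\item A norm $\nu$ whose unit ball is an ovaloid is a subquotient of some $\ell_p^n$, $1\leq p\leq\infty$, exactly when the graph of $\nu^m$ is semialgebraic without second sheet for some even $m>0$ (Theorem \ref{thm:norms}).
\end{itemize}

\subsection{Sketch of the solution}
Section \ref{sec:properties} contains the necessary conditions. In section \ref{sec:reduction} we reduce the converse statements to an identity
$$K(x,y)=\sum_{i=1}^n h_i(x)^k\,h_i(y)^l,\qquad p^*=1+l/k,$$
for a given function $K$ of two points of a compact algebraic set.

The main difficulty is to obtain an exact identity with finitely many terms. In subsections \ref{sub:sphere} and \ref{sub:exact} we construct one such sum which remains such a sum under all small admissible polynomial perturbations, of arbitrary degree. This uses $k\neq l$. In subsection \ref{sub:large} we approximate $K$ when $p^*$ is large, and the sum just constructed absorbs the error. The division into an approximation and an exact correction follows the pattern of Nash's embedding theorem \cite{N}. Second sheets are treated in subsection \ref{sub:components} and central regions in subsection \ref{sub:odd}.

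\subsection{Known results}
\subsubsection{The exponents $1$, $2$ and $\infty$}
A convex body of the form (\ref{eq:region}) is a polytope if $p=1$ or $p=\infty$, and an ellipsoid if $p=2$.

\subsubsection{Isometric theory of $\ell_p^n$}
For even $p$, Hilbert's identity
\begin{equation}\label{eq:hilbert}
|z|^p=\sum_{i=1}^n\langle a_i,z\rangle^p
\end{equation}
embeds every finite-dimensional Euclidean space into some $\ell_p^n$ \cite{R}, \cite{LV}. For all other $p$ even the Euclidean plane does not embed \cite{L}. P\"uttmann's disc is dual to the embedding of the plane into $\ell_4^3$. Kwapie\'n \cite{K} characterized the subquotients of general $L^p$-spaces by operator inequalities. His criterion does not decide whether finitely many coordinates suffice.

\subsubsection{Representations of convex sets}
Helton and Nie \cite{HN} proved that compact convex semialgebraic sets with nonsingular, positively curved boundary are projections of spectrahedra. Without conditions on the boundary this is false \cite{S1}. The closest earlier result is due to Scheiderer \cite{S2}: every semialgebraic ovaloid is a projection of a set defined by finitely many second-order cone constraints. For rational $p$, a $p$-norm constraint can be expressed by such constraints \cite{BN}. Theorem \ref{thm:all} therefore implies this statement, and it replaces the system of constraints by a single norm inequality. Our proof uses neither \cite{HN} nor \cite{S2}.

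\section{Properties of $L^p$-regions}\label{sec:properties}
Let $1<p<\infty$ and let $W$ be the image of $A'$. We write $t^{[s]}=|t|^s\operatorname{sgn}t$, and apply this to vectors coordinatewise. The affine space $Ax-b+W$ has a unique element $u(x)$ of least norm. It depends continuously on $x$ and is characterized by
\begin{equation}\label{eq:critical}
u\in Ax-b+W,\qquad u^{[p-1]}\perp W.
\end{equation}
For rational $p$, every $L^p$-region is semialgebraic by the Tarski--Seidenberg theorem. The next lemma is the standard parity argument of real algebraic geometry.

\begin{lemma}\label{lem:parity}
If a polynomial map sends a real algebraic set $Y$ bijectively onto the closure of a connected Nash manifold $\Gamma$, then $\Gamma$ has no second sheet.
\end{lemma}
\begin{proof}
The complex Zariski closures $Y_\C$ of $Y$ and $V_\C$ of $\Gamma$ have the same dimension, and $V_\C$ is irreducible. Outside a proper subvariety, the fibres of $Y_\C\to V_\C$ have a constant finite cardinality. Over a real point, the nonreal points of a fibre come in conjugate pairs. A generic point of $\Gamma$ has exactly one real preimage, so the cardinality is odd. Hence every real point outside the subvariety has a real preimage and lies in $\overline\Gamma$. Finally, $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.
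\end{proof}

\begin{cor}\label{cor:sheet}
Let the ovaloid $B$ be an $L^p$-region, where $p=m/k$ has even numerator. Then $\partial B$ has no second sheet. If the region is central, the graph of $\nu^m$ has no second sheet.
\end{cor}
\begin{proof}
Both $k$ and $l=m-k$ are odd. The substitution $u_i=h_i^k$ is bijective and gives $u_i^{[p-1]}=h_i^l$. Thus (\ref{eq:critical}) defines a real algebraic set $Y$ of pairs $(x,h)$ which projects bijectively onto $\R^d$. On $Y$ we have $F(x):=\|u(x)\|_p^p=\sum h_i^m$.

The function $F$ is convex and takes a value below $1$. Otherwise $u$ would be constant on $B$ by strict convexity, so the image of $A$ would lie in $W$ and $B$ would be unbounded. Hence $\partial B=\{F=1\}$. Apply Lemma \ref{lem:parity} to the projection of $Y\cap\{\sum h_i^m=1\}$. In the central case, apply it also to the map $(x,h)\mapsto(x,(\sum h_i^m)^k)=(x,\nu(x)^m)$ on $Y$.
\end{proof}

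For other exponents we use a theorem of Miller \cite{M}. Consider a function of one variable that is definable in the real field with power functions. For small $t>0$ it is either zero or equal to $t^{r_0}H(t^{r_1},\ldots,t^{r_e})$, where $H$ is a convergent power series, $H(0)\neq0$ and $r_1,\ldots,r_e>0$. In particular, it is a convergent series $\sum a_\alpha t^\alpha$ with only finitely many exponents below any bound.

\begin{lemma}\label{lem:analytic}
Let $p>2$ and $b=0$, and let $\nu$ be $C^\infty$ outside the origin. Then $u$ and $v=u^{[p-1]}$ are analytic along every line $x(t)=x_0+tx_1$ that misses the origin.
\end{lemma}
\begin{proof}
We work at $t=0$. Miller's theorem applies on both sides of $0$ to $u_i$, $v_i$ and $f(t)=\nu(x(t))^p=\sum u_iv_i$. Since $f$ is smooth, both of its expansions agree with its Taylor series. So $f$ is analytic.

Fix $j\in\{1,2\}$ and put $\sigma=(-1)^j$. Let $\tilde u$ and $\tilde v$ arise from the series of $u(\sigma t)$ and $v(\sigma t)$, $t>0$, on replacing each $t^\alpha$ by $e^{\mathrm{i}\pi j\alpha}t^\alpha$. It suffices to prove $\tilde u=u$ and $\tilde v=v$. For $j=2$ this says that all exponents are integers, and for $j=1$ that the two sides fit together.

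The replacement respects sums and products, and it turns $g(\sigma t)$ into $g(t)$ if $g$ is analytic. Hence $w:=\tilde u-u$ lies in $W\otimes\C$, the vector $\tilde v$ annihilates $W$, and $\sum\tilde u_i\tilde v_i=f$. It follows that
\begin{equation}\label{eq:two}
\sum_i\overline{w_i}\,(\tilde v_i-v_i)=0,\qquad
\sum_i(\tilde u_i\tilde v_i-u_iv_i-p\,w_iv_i)=0.
\end{equation}
Discard the indices with $u_i\equiv\tilde u_i\equiv0$. Call $i$ \emph{regular} if $u_i\not\equiv0$ and both $\tilde u_i/u_i$ and $\tilde v_i/v_i$ tend to $1$ as $t\downarrow0$. For such $i$ the expansions give $\tilde v_i/v_i=(\tilde u_i/u_i)^{p-1}$, with the principal branch. Put $\rho_i=|u_i|^{p-2}|w_i|^2$. A regular index contributes $(p-1+o(1))\rho_i$ to the first sum in (\ref{eq:two}) and $O(\rho_i)$ to the second. If all indices are regular, then $w=0$ and we are done.

Otherwise let $\alpha$ be the least exponent occurring in $u_i$ or $\tilde u_i$ for an irregular $i$. The first sum gives $\rho_i=O(t^{p\alpha})$ for regular $i$. For these indices $w_i=o(u_i)$ and $p>2$ imply $|w_i|^p=o(t^{p\alpha})$, that is, $w_i=o(t^\alpha)$.

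Let $a$ and $a'$ be the limits of $t^{-\alpha}u(t)$ and $t^{-\alpha}u(\sigma t)$ on the irregular indices, extended by zero. These real vectors are not both zero. With $\zeta=e^{\mathrm{i}\pi j\alpha}$ we have $\zeta a'-a=\lim t^{-\alpha}w\in W\otimes\C$. Pairing this vector with $v(t)$ and $v(\sigma t)$ and taking leading terms gives
$$\zeta\langle a',a^{[p-1]}\rangle=\|a\|_p^p,\qquad
\langle a,a'^{[p-1]}\rangle=\zeta\|a'\|_p^p .$$
So both vectors are nonzero, $\zeta=\pm1$, and $\langle\zeta a'-a,(\zeta a')^{[p-1]}-a^{[p-1]}\rangle=0$. Strict monotonicity yields $\zeta a'=a$, so $w=o(t^\alpha)$.

The first sum now gives $\rho_i=o(t^{p\alpha})$ for regular $i$. The second then gives $(e^{\mathrm{i}\pi jp\alpha}-1)\|a\|_p^p=0$. For an index with $a_i\neq0$ we conclude that $\tilde u_i/u_i\to1$ and $\tilde u_i\tilde v_i/(u_iv_i)\to1$. This index is regular, a contradiction.
\end{proof}

\begin{cor}\label{cor:numerator}
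If an ovaloid is a central $L^p$-region with $1\leq p\leq\infty$, then $p$ is rational with even numerator.
\end{cor}
\begin{proof}
An ovaloid is not a polytope, so $p\neq1,\infty$. The polar of an ovaloid is an ovaloid, and the dual of a subquotient of $\ell_p^n$ is a subquotient of $\ell_{p/(p-1)}^n$. Conjugate rational exponents have the same numerator. We may therefore assume $p>2$.

Since $u$ is odd, continuous and nonzero, some $u_i$ changes sign along a line that misses the origin. By Lemma \ref{lem:analytic} there is a point of this line where $u_i$ and $v_i$ vanish to finite odd orders $k$ and $l$. Then $p=(k+l)/k$.
\end{proof}

\section{Reduction}\label{sec:reduction}
Let $B$ be an ovaloid with the origin in its interior. For $y\in\partial B$ let $\xi(y)$ be the normal vector with $\langle y,\xi(y)\rangle=1$, and put
$$\Delta(x,y)=1-\langle x,\xi(y)\rangle\qquad(x,y\in\partial B).$$
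Then $\Delta(x,x)=0$, and positive curvature gives $\Delta(x,y)\geq\gamma|x-y|^2$ for some $\gamma>0$. The following criterion is a variant of the slack factorizations of Yannakakis \cite{Y} and of Gouveia, Parrilo and Thomas \cite{GPT}.

\begin{lemma}\label{lem:criterion}
Suppose that there are $\varepsilon>0$ and functions $u_1,\ldots,u_n$ on $\partial B$ with
\begin{equation}\label{eq:goal}
1-\varepsilon\Delta(x,y)=\sum_{i=1}^nu_i(x)\,u_i(y)^{[p-1]}.
\end{equation}
Then $B$ is an $L^p$-region. If $\varepsilon=1$, it is a central $L^p$-region.
\end{lemma}
\begin{proof}
Setting $x=y$ gives $\|u(x)\|_p=1$. Let $H\subset\R^d\times\R^n$ be the affine hull of the graph of $u$. For $(x,w)\in H$ and $y\in\partial B$, H\"older's inequality gives
$$1-\varepsilon+\varepsilon\langle x,\xi(y)\rangle=\langle w,u(y)^{[p-1]}\rangle\leq\|w\|_p .$$
So the projection of $H\cap\{\|w\|_p\leq1\}$ to $\R^d$ lies in $B$. It is convex and contains $\partial B$, hence equals $B$. As $H$ projects onto $\R^d$, it can be parametrized by $w=Ax+A'c-b$. If $\varepsilon=1$, use the linear hull instead.
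\end{proof}

Exchanging $x$ and $y$ turns a sum as in (\ref{eq:goal}) into a sum of the same kind for the conjugate exponent. This will reduce $p<2$ to $p>2$.

A \emph{model} is a real algebraic set $Z$ of positive dimension in the unit sphere of some $\R^N$, whose complex Zariski closure in $\C^N$ is smooth and irreducible. It is a compact manifold, possibly disconnected. We write $R$ for the ring of polynomial functions on $Z$.

\begin{lemma}\label{lem:model}
Let $S\subset\R^e$ be a compact connected Nash manifold of positive dimension, and let $f_1,\ldots,f_s$ be Nash functions on $S$. Then $S$ can be identified with a connected component of a model $Z$ so that the coordinates of $\R^e$ and the $f_i$ become polynomials. If $S$ has no second sheet and the $f_i$ are rational in the coordinates, one can achieve $Z=S$.
\end{lemma}
\begin{proof}
Let $V$ be the normalization of the complex Zariski closure of the graph of $(f_1,\ldots,f_s)$. By the construction of Artin and Mazur (\cite{AM}, \cite[Theorem 8.4.4]{BCR}), $S$ lifts diffeomorphically to an open set of nonsingular real points of $V$. Choose real generators of the ideal of the singular locus, and remove from $V$ the zeros of the sum of their squares. No nonsingular real point is lost. Now $V$ is a smooth irreducible affine variety, with coordinates $z_i$, and $S$ is a component of $V(\R)$.

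Choose $M>\max_S\sum z_i^2$ which is not one of the finitely many critical values of $\sum z_i^2$ on $V$. The variety $\{(z_0,z)\in\C\times V: z_0^2+\sum z_i^2=M\}$ is smooth, and $S$ lifts to it with $z_0>0$. After scaling, the real points of the irreducible component containing this lift form a model.

Under the additional hypotheses, $V$ maps birationally to the Zariski closure of $S$. Another component of $V(\R)$ would give a second sheet, so $V(\R)=S$. By Schm\"udgen's theorem \cite{Sm}, a strictly positive polynomial on a compact real algebraic set is a sum of squares of polynomials on that set. Thus $M-\sum z_i^2=\sum g_j^2$ on $V$. The coordinates $(z,g)/\sqrt M$ make $S$ itself a model.
\end{proof}

\section{Finite sums on a compact algebraic set}
A \emph{kernel} on a compact manifold $Z$ is a smooth function on $Z\times Z$. Its $C^r$-norm is denoted by $\|\cdot\|_r$, and limits are taken in $C^\infty$. We write $(a\otimes b)(x,y)=a(x)b(y)$.

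A kernel $E$ is \emph{flat} if it vanishes on the diagonal together with its first derivatives. It is \emph{balanced} if $d_yE=(p-1)\,d_xE$ on the diagonal. The balanced kernels form an algebra that contains $u\otimes u^{p-1}$ for $u>0$. A balanced kernel which vanishes on the diagonal is flat.

For rational $p>2$ write $p=1+l/k$ with coprime integers $1\leq k<l$, and put
$$\Phi(h)=h^k\otimes h^l .$$
On a model, let $\cC$ be the cone of finite sums of kernels $\Phi(h)$ with $h\in R$ and $h>0$. It is closed under products. We write $E\preceq E'$ if $E'-E\in\cC$.

\subsection{Kernels on a sphere}\label{sub:sphere}
The linear span $\cA$ of $\cC$ is an algebra. It contains $\Phi(h)$ for every $h\in R$, because $\Phi(h+s)$ is a polynomial in $s$ and lies in $\cC$ for large $s$. Put
$$\mu g=\frac{k\,g(x)+l\,g(y)}{k+l},\qquad \delta g=g(x)-g(y).$$

\begin{lemma}\label{lem:span}
For $g,g',a,b\in R$, the kernels $\mu g$ and $\delta g\,\delta g'\,(a\otimes b)$ lie in $\cA$.
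\end{lemma}
\begin{proof}
Differentiating $\Phi(1+sg)$ at $s=0$ gives $\mu g\in\cA$. Regard $\mu$ as the expectation for a distribution on the two points $x$ and $y$. Its mixed central moments of orders two and three are
$$\frac{kl}{(k+l)^2}\,\delta g\,\delta g'\qquad\text{and}\qquad
\frac{kl(l-k)}{(k+l)^3}\,\delta g\,\delta g'\,\delta g''.$$
They are polynomials in expectations, so they lie in $\cA$. Hence so does every product of at least two factors of the form $\delta g$. Finally, $a(x)$ is a linear combination of $\mu a$ and $\delta a$, and $b(y)$ is one of $\mu b$ and $\delta b$.
\end{proof}

The next lemma says that on a sphere the cone $\cC$ has an order unit.

\begin{lemma}\label{lem:unit}
Let $Z=S^{n-1}$ with $n\geq3$. There is $U\in\cC$, constant on the diagonal, such that every $E\in\cA$ satisfies $\pm E\preceq C_EU$ for some constant $C_E$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the cone of all kernels in $\cC$ that are polynomials in $t=\langle x,y\rangle$. For a positive polynomial $h$, let $P_h$ be the average of $\Phi(h)$ over the orthogonal group. The orbit of $\Phi(h)$ is compact and spans a finite-dimensional space, and $P_h$ lies in the relative interior of its convex hull. So $P_h\in\mathcal P$ and $\Phi(h)\preceq CP_h$ for some $C$. It is therefore enough to dominate the elements of $\mathcal P$.

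Put $\kappa=k(k+1)$ and $h=1+\eta x_1^k+\varepsilon x_1^{k+1}$. Let $G$ be the monic Gegenbauer polynomial of degree $\kappa$ for $S^{n-1}$, and let $\gamma=\int x_1^\kappa G(x_1)>0$. By the Funk--Hecke formula, $P_h$ has degree at most $\kappa$, and its coefficient of $t^\kappa$ is a positive multiple of
$$\int h^kG(x_1)\cdot\int h^lG(x_1)
=\gamma\varepsilon^k\left(\gamma\binom{l}{k+1}\eta^{k+1}+O(\eta^{k+2})+O(\varepsilon)\right).$$
Choose first $\eta\neq0$ and then $\varepsilon\neq0$ small. Since $l\geq k+1$, this coefficient has the sign of $\varepsilon^k\eta^{k+1}$, which can be prescribed. So $\mathcal P$ contains polynomials with leading terms $t^\kappa$ and $-t^\kappa$.

In each residue class modulo $\kappa$ that contains the degree of a nonzero element of $\mathcal P$, choose such an element of least degree. Let $j_0$ be the largest of these degrees. Multiplication by the two polynomials just found shows that every degree above $j_0$ which occurs in $\mathcal P$ occurs with both leading signs.

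If $P\in\mathcal P$ has degree above $j_0$, we can thus lower its degree by adding an element of $\mathcal P$. By induction $P\preceq P'$ for some $P'\in\mathcal P$ of degree at most $j_0$. The elements of $\mathcal P$ of degree at most $j_0$ form a finite-dimensional convex cone. Any $U$ in its relative interior has the required property.
\end{proof}

\subsection{Exact correction of small errors}\label{sub:exact}
We now bound the constant $C_E$ by a norm that does not involve the degree of $E$.

\begin{lemma}\label{lem:exact}
For every model $Z$ and all $k<l$ there are $r\in\N$ and $U\in\cC$, constant on the diagonal, such that $U+E\in\cC$ for every balanced $E\in R\otimes R$ with $\|E\|_r\leq1$.
\end{lemma}
\begin{proof}
Let $Z\subset S^{N-1}$ have coordinates $z_1,\ldots,z_N$. For a multi-index $\beta\in\N_0^N$ let $T_\beta(z)=\prod T_{\beta_i}(z_i)$ be the product of Chebyshev polynomials. Constants $C$ are independent of $E$ and of all multi-indices.

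\emph{Step 1: Chebyshev kernels.} Let $e_i$ be the $i$-th unit vector. If $z=\cos\theta\,e_i+\sin\theta\,e'$ with a unit vector $e'\perp e_i$, put
$$\sigma_i^j(z)=\cos j\theta\,e_i+\sin j\theta\,e'.$$
This is a polynomial map of $S^{N-1}$ to itself. Its $i$-th coordinate is $T_j(z_i)$, and $\sigma_i^1(z)=z$. By the addition formulas, $\sigma_i^{j+j'}$ is a bilinear function of $\sigma_i^j$ and $\sigma_i^{j'}$ which does not depend on $j$ and $j'$.

For $\alpha=(\beta,\beta')\in\N_0^{2N}$ and $n=N(2N+1)$ define $\Sigma_\alpha:Z\to S^{n-1}$ by
$$\Sigma_\alpha=(2N+1)^{-1/2}\bigl(z,\sigma_1^{\beta_1},\ldots,\sigma_N^{\beta_N},\sigma_1^{\beta'_1},\ldots,\sigma_N^{\beta'_N}\bigr).$$
For each $\iota\in\{0,1\}^{2N}$ there is a polynomial map $\Pi_\iota:\R^n\to\R^n$ with $\Sigma_{2\alpha+\iota}=\Pi_\iota\circ\Sigma_\alpha$ for all $\alpha$.

Let $U'=\sum\Phi(h_i)$ be the kernel of Lemma \ref{lem:unit} on $S^{n-1}$, with polynomials $h_i$ on $\R^n$. Let $U_\alpha$ be its pullback under $\Sigma_\alpha$. Each of the finitely many kernels $\sum_i\Phi(h_i\circ\Pi_\iota)$ is dominated by $CU'$. Pullback preserves $\preceq$, so $U_{2\alpha+\iota}\preceq CU_\alpha$. Induction on the number of binary digits of $\alpha$ gives
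$$U_\alpha\preceq C(1+|\alpha|)^{s}U_0$$
for some fixed $s$. The kernels
\begin{equation}\label{eq:atoms}
\mu T_\beta,\qquad \delta z_a\,\delta z_b\,(T_\beta\otimes T_{\beta'})\quad(1\leq a,b\leq N)
\end{equation}
are the pullbacks under $\Sigma_\alpha$ of finitely many fixed kernels on $S^{n-1}$. These lie in $\cA$ by Lemma \ref{lem:span}. Hence the kernels (\ref{eq:atoms}) and their negatives are dominated by $C(1+|\alpha|)^sU_0$. Fix an integer $r>s+2N+2$.

\emph{Step 2: polynomial extensions.} Let $g_1,\ldots,g_e$ generate the ideal of $Z$. Every $f\in R$ is the restriction of a polynomial whose $C^r$-norm on $[-1,1]^N$ is at most $C\|f\|_r$. To see this, take any polynomial extension $f_1$, and a smooth extension $f_2$ that satisfies such a bound. Since $Z$ is nonsingular, $f_1-f_2=\sum g_jc_j$ with smooth $c_j$. Approximate the $c_j$ on the cube by polynomials $c_j'$ and take $f_1-\sum g_jc_j'$. The same argument applies to $Z\times Z$.

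\emph{Step 3: decomposition of $E$.} Put $g(x)=E(x,x)$. The kernel $E'=E-\mu g$ is balanced and vanishes on the diagonal, so it is flat. Extend $g$ and $E'$ as in Step 2. For $x,y\in Z$, Taylor's formula in $x$ gives
$$E'(x,y)=\langle\omega(y),x-y\rangle+\sum_{a,b}\delta z_a\,\delta z_b\,E'_{ab}(x,y).$$
Here $\omega$ and the $E'_{ab}$ are polynomials whose $C^{r-2}$-norms on the cubes are at most $C\|E\|_r$. By flatness, $\omega(y)$ is normal to $Z$.

The matrix $J$ with columns $\nabla g_j$ has constant rank on the complex Zariski closure of $Z$. Its cokernel is therefore a projective $R$-module, so $J\Theta J=J$ for some fixed matrix $\Theta$ over $R$. Thus $\omega=\sum_j(\Theta\omega)_j\nabla g_j$ on $Z$. On $Z\times Z$, Taylor's formula for $g_j$ expresses $\langle\nabla g_j(y),x-y\rangle$ as a combination of the $\delta z_a\,\delta z_b$ with fixed polynomial coefficients. We obtain
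$$E=\mu g+\sum_{a,b}\delta z_a\,\delta z_b\,E_{ab},$$
where the polynomials $g$ and $E_{ab}$ have $C^{r-2}$-norms at most $C\|E\|_r$ on the cubes.

Their Chebyshev coefficients are bounded by $C\|E\|_r(1+|\alpha|)^{2-r}$, and only finitely many are nonzero. Step 1 and the choice of $r$ give $-E\preceq C\|E\|_rU_0$. Take $U=CU_0$.
\end{proof}

In particular, every balanced polynomial kernel lies in $\cA$.

\subsection{Approximation for large exponents}\label{sub:large}
For real $p>2$ let $\cD_p$ be the closed convex cone generated by the kernels $u\otimes u^{p-1}$ with $u$ smooth and positive. It is closed under products. The data in Lemma \ref{lem:exact} depend on $p$. For the closed cones they can be made independent of $p$.

\begin{lemma}\label{lem:uniform}
On every model there are a kernel $K_0$ with $0<K_0\leq1$ and $K_0(x,x)=1$, an integer $r_0$ and a number $\delta_0>0$ such that $K_0+E\in\cD_p$ for all $p>3$ and all flat $E$ with $\|E\|_{r_0}\leq\delta_0$.
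\end{lemma}
\begin{proof}
For conjugate exponents $p,q$ and $a,b>0$, consider the Bregman divergence
$$\beta_q(a,b)=\frac{a^q}{p}+\frac{b^q}{q}-a^{q-1}b=(q-1)\int_a^b(b-t)\,t^{q-2}\,dt.$$
Let $v>0$ be smooth and $\lambda>0$. With $u=v^{q-1}$ and $w=\exp(-\lambda v^q/p)$ we have
\begin{equation}\label{eq:exp}
\exp\bigl(-\lambda\beta_q(v(x),v(y))\bigr)=(w\otimes w^{p-1})\exp(\lambda\,u\otimes u^{p-1})\in\cD_p .
\end{equation}
If $p>3$, then $q<3/2$, and $\int_0^\infty(t+s)^{q-2}s^{1/2-q}\,ds$ is a finite positive multiple of $t^{-1/2}$. Hence
$$\beta_{3/2}(a,b)=c_q\int_0^\infty\beta_q(a+s,b+s)\,s^{1/2-q}\,ds,\qquad c_q>0,$$
with locally uniform convergence of all derivatives. Approximating the integral by finite sums and multiplying kernels (\ref{eq:exp}), we get
\begin{equation}\label{eq:three}
\exp\bigl(-\beta_{3/2}(v(x),v(y))\bigr)\in\cD_p\quad\text{for all }p>3.
\end{equation}

Let $U$ and $r_0$ be given by Lemma \ref{lem:exact} for $(k,l)=(1,2)$, and let $c_0=U(x,x)$. For a flat polynomial kernel $E$ with $\|E\|_{r_0}\leq1$ we have $U+E=\sum h_i\otimes h_i^2$ with $h_i>0$ and $\sum h_i^3=c_0$. This means that
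$$c_0-U-E=\sum_i\beta_{3/2}\bigl(h_i(x)^2,h_i(y)^2\bigr)\geq0 .$$
Put $K_0=e^{U-c_0}$. By (\ref{eq:three}), $K_0e^E\in\cD_p$ for all $p>3$.

Every flat kernel has the form $\sum\delta z_a\,\delta z_b\,E_{ab}$ with smooth $E_{ab}$, so it is a limit of flat polynomial kernels. The conclusion therefore holds for all flat $E$ with $\|E\|_{r_0}<1$. It remains to write $K_0+E=K_0\exp(\log(1+E/K_0))$ for small $E$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $S$ be diffeomorphic to a model. Let $K$ be a kernel on $S$ with $K(x,x)=1$ and $0<K(x,y)\leq1-\gamma\operatorname{dist}(x,y)^2$ for some $\gamma>0$. Then there is $p_0$ with the following property. If $p\geq p_0$ and $E$ is balanced, then $K-\tau E\in\cD_p$ for all sufficiently small $\tau>0$.
\end{lemma}
\begin{proof}
Since $1-K_0=O(\operatorname{dist}^2)$, we can fix $\eta>0$ so small that $K_1=(K-\eta K_0)/(1-\eta)$ satisfies the same hypotheses as $K$, with another $\gamma$. Using a Riemannian volume on $S$, put
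$$I_p(x)=\int K_1(x,\omega)^p\,d\omega,\qquad
u_\omega(x)=\frac{K_1(x,\omega)}{I_p(x)^{1/p}},$$
and define
$$K^{(p)}(x,y)=\int u_\omega(x)u_\omega(y)^{p-1}d\omega
=\left(\frac{I_p(y)}{I_p(x)}\right)^{1/p}\frac{\int K_1(x,\omega)K_1(y,\omega)^{p-1}d\omega}{I_p(y)}.$$
This kernel lies in $\cD_p$, is balanced and equals $1$ on the diagonal. So $K_1-K^{(p)}$ is flat.

We claim that $K^{(p)}\to K_1$ as $p\to\infty$. This is Laplace's method. Away from $\omega=y$, the factor $K_1(y,\omega)^{p-1}$ and each of its derivatives are exponentially small. Near $\omega=y$, the Morse lemma gives coordinates $\zeta$, depending smoothly on $y$ locally, in which $K_1(y,\omega)=e^{-|\zeta|^2}$. Hence
$$p^{(\dim S)/2}\int K_1(x,\omega)K_1(y,\omega)^{p-1}d\omega\longrightarrow\rho(y)K_1(x,y)$$
in $C^\infty$, with a smooth $\rho>0$. Setting $x=y$ gives $p^{(\dim S)/2}I_p\to\rho$, and the claim follows.

For a flat kernel $E'$ write
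$$K+E'=(1-\eta)K^{(p)}+\eta\Bigl(K_0+\frac{E'+(1-\eta)(K_1-K^{(p)})}{\eta}\Bigr).$$
By Lemma \ref{lem:uniform} there is $p_0$ such that this lies in $\cD_p$ whenever $p\geq p_0$ and $\|E'\|_{r_0}\leq\eta\delta_0/2$.

Finally let $E$ be balanced and put $w(x)=(1-\tau E(x,x))^{1/p}$. The kernel $(K-\tau E)/(w\otimes w^{p-1})$ is balanced and equals $1$ on the diagonal. So it has the form $K+E'$ with $E'$ flat, and $E'\to0$ as $\tau\to0$. Multiplying by $w\otimes w^{p-1}$ finishes the proof.
\end{proof}

\subsection{Further components}\label{sub:components}
Lemma \ref{lem:exact} needs an error that is small on all of $Z\times Z$, whereas convexity gives information on one component only. This is where the parity of $k$ enters.

\begin{lemma}\label{lem:finite}
Let $S$ be a component of a model $Z$, and assume that $Z=S$ or that $k$ is even. Let $K\in R\otimes R$ be balanced and positive on $Z\times Z$. Suppose that its restriction to $S\times S$ satisfies the hypotheses of Lemma \ref{lem:large} and that $p=1+l/k\geq p_0$. Then $K$ is a finite sum of kernels $\Phi(h)$ with $h\in R$ and $h>0$ on $S$.
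\end{lemma}
\begin{proof}
Let $\mathcal E$ be the closure of the cone of these finite sums. By the Weierstrass theorem, it contains $\Phi(h)$ for every smooth $h$ on $Z$ with $h\geq0$ on $S$. Take $U$ and $r$ from Lemma \ref{lem:exact}. Choose $\tau>0$ such that $L=K-\tau U$ is positive on $Z\times Z$ and its restriction to $S\times S$ lies in $\cD_p$.

We show that $L\in\mathcal E$. This is clear if $Z=S$. Otherwise $k$ is even and $l$ is odd. Put $S'=Z\setminus S$ and consider the four blocks of $L$, each extended by zero. The block on $S\times S$ lies in $\mathcal E$ by the choice of $\tau$. For smooth $b$ supported on $S'$, both $\Phi(b)$ and $\Phi(-b)=-\Phi(b)$ lie in $\mathcal E$. Since $L\in\cA$, the block on $S'\times S'$ lies in $\mathcal E$ as well.

If moreover $a\geq0$ is smooth and supported on $S$, then
$$\Phi(a+b)+\Phi(-b)=\Phi(a)+a^k\otimes b^l+b^k\otimes a^l\in\mathcal E .$$
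Replace $(a,b)$ by $(s^la,\pm s^{-k}b)$ and let $s\downarrow0$. Since $l>k$, this gives $\pm a^k\otimes b^l\in\mathcal E$. So $\mathcal E$ contains all kernels supported on $S\times S'$, and we may drop the middle term.

Now replace $(a,b)$ by $(s^ka,s^{-l}b)$ and let $s\downarrow0$. This gives $b^k\otimes a^l\in\mathcal E$. Every positive kernel on $S'\times S$ is a limit of sums of such products, as one sees by smoothing it with the heat kernel in each variable. Thus $L\in\mathcal E$.

Choose a finite sum $K'$ of the required kind with $\|L-K'\|_r\leq\tau$. Then $(L-K')/\tau$ is a balanced polynomial kernel of norm at most $1$. Lemma \ref{lem:exact} gives
$$K-K'=\tau\bigl(U+(L-K')/\tau\bigr)\in\cC. \qquad\qedhere$$
\end{proof}

\subsection{Odd kernels}\label{sub:odd}
In this subsection $p$ is an even integer, so $\Phi(u)=u\otimes u^{p-1}$. Let $Z$ be a model that is identified with the manifold $S^{d-1}/\{\pm1\}$. We regard the elements of $R$ as even functions on $S^{d-1}$ and assume that all $x_ax_b$ belong to $R$. Put $R_1=\sum_ax_aR$. A kernel on $S^{d-1}$ is called \emph{odd} if it is odd in each variable.

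\begin{lemma}\label{lem:odd}
Let $K$ be an odd kernel with $K(x,x)=1$ and $K(x,y)\leq1-\gamma|x-y|^2$ for some $\gamma>0$. For all sufficiently large even $p$ the following holds. If $\Phi(w)K\in R_1\otimes R_1$ for some smooth, even, positive $w$, then $K$ is a finite sum of kernels $\Phi(u)$.
\end{lemma}
\begin{proof}
Let $\cC^-$ be the cone of finite sums of kernels $\Phi(u)$ with $u\in R_1$, and let $\cD_p^-$ be its closure. The closure contains $\Phi(u)$ for every smooth odd $u$. We have $\cC\cdot\cC^-\subset\cC^-$ and $\cD_p\cdot\cD^-_p\subset\cD_p^-$.

Differentiation of (\ref{eq:hilbert}) shows that $\langle\sigma(x),\sigma(y)\rangle\in\cC^-$ for every odd polynomial map $\sigma$ from $S^{d-1}$ to a unit sphere. The identity map gives $\Gamma_0=t=\langle x,y\rangle$. For a unit vector $e$, the map $\sigma(x)=(\langle e,x\rangle,\ (x-\langle e,x\rangle e)\otimes x\otimes x)$ gives
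$$t^3+(1-t^2)\langle e,x\rangle\langle e,y\rangle .$$
Let $\Gamma_1,\ldots,\Gamma_s$ be these kernels for the vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$. The ideal generated by $\Gamma_0,\ldots,\Gamma_s$ contains $t$ and all $x_ay_b+x_by_a$. Since $\sum_{a,b}(x_ay_b+x_by_a)^2=2+2t^2$, it contains $1$. So $\sum\Gamma_iG_i=1$ with polynomial kernels $G_i$, which we may take odd.

Every odd kernel $E$ now splits as
$$E=\sum_{i=0}^s\Gamma_iE_i,\qquad E_0=\bigl(t+(1-t^2)G_0\bigr)E,\qquad E_i=(1-t^2)G_iE\quad(i\geq1).$$
The $E_i$ are kernels on $Z$ with $\|E_i\|_r\leq C_r\|E\|_r$. They are flat or balanced if $E$ is, and they lie in $R\otimes R$ if $E\in R_1\otimes R_1$. The splitting does not depend on $p$. Let $\Gamma$ be the mean of the $\Gamma_i$. Lemmas \ref{lem:exact} and \ref{lem:uniform} give:
\begin{itemize}
\item[(a)] $\Gamma U+E\in\cC^-$ for all balanced $E\in R_1\otimes R_1$ with $\|E\|_r$ small;
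\item[(b)] $\Gamma K_0+E\in\cD_p^-$ for all odd flat $E$ with $\|E\|_{r_0}$ below a bound that is the same for all even $p\geq4$.
\end{itemize}

We repeat the proof of Lemma \ref{lem:large}, with $\Gamma K_0$ and (b) in place of $K_0$ and Lemma \ref{lem:uniform}. The kernel $K_1$ is now odd and satisfies $K_1\leq1-\gamma'|x-y|^2$. Hence $|K_1(y,\omega)|<1$ except at $\omega=\pm y$, and these two points contribute equally to the integrals. Positivity of $K_1$ is not needed, because $p$ is even and the $u_\omega$ are smooth and odd. For large even $p$ and every odd balanced $E$ we obtain $K-\tau E\in\cD_p^-$ for small $\tau>0$.

With $E=\Gamma U/\Phi(w)$ this gives $\Phi(w)K-\tau\Gamma U\in\cD_p^-$. Approximate this kernel by $K'\in\cC^-$. If the error is small enough, (a) gives $\Phi(w)K-K'\in\cC^-$. Thus $\Phi(w)K\in\cC^-$, and we divide by $\Phi(w)$.
\end{proof}

\subsection{Ovaloids as $L^p$-regions}\label{sub:theorems}
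\begin{theorem}\label{thm:all}
For every semialgebraic ovaloid $B$ there is $p_0$ such that $B$ is an $L^p$-region whenever $p^*\geq p_0$ and $p^*$ is rational with even denominator. In particular, an ovaloid is an $L^p$-region for some rational $p$ if and only if it is semialgebraic.
\end{theorem}

\begin{theorem}\label{thm:even}
Let $B$ be a semialgebraic ovaloid. If $\partial B$ has no second sheet, then $B$ is an $L^p$-region for all rational $p>1$ with $p^*$ sufficiently large. If $\partial B$ has a second sheet, then $B$ is not an $L^p$-region for any rational $p$ with even numerator.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:all} and \ref{thm:even}]
The necessary conditions were proved in section \ref{sec:properties}. Translates of $L^p$-regions are $L^p$-regions, so we may assume that the origin is an interior point of $B$.

Apply Lemma \ref{lem:model} to $S=\partial B$ and the components of $\xi$. If $P$ is the irreducible polynomial vanishing on $S$, then $\xi=\nabla P/\langle x,\nabla P\rangle$ is rational. So we can take $Z=S$ if there is no second sheet.

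The kernel $\Delta$ extends to an element of $R\otimes R$. It is flat on $S$, hence on $Z$, because $S$ is Zariski dense in $Z$. Choose $\varepsilon>0$ such that $K=1-\varepsilon\Delta$ is positive on $Z\times Z$. The manifold $S$ is diffeomorphic to the model $S^{d-1}$, and both $K(x,y)$ and $K(y,x)$ satisfy the hypotheses of Lemma \ref{lem:large} on $S$.

Write $p^*=1+l/k$ and apply Lemma \ref{lem:finite}, to $K(x,y)$ if $p>2$ and to $K(y,x)$ if $p<2$. Since the $h_i$ are positive on $S$, we obtain (\ref{eq:goal}) with $u_i=h_i^k$ in the first case and $u_i=h_i^l$ in the second. Lemma \ref{lem:criterion} completes the proof.
\end{proof}

\begin{theorem}\label{thm:norms}
Let $\nu$ be a norm on $\R^d$ whose unit ball is an ovaloid. The following are equivalent.
\begin{itemize}
\item[(i)] $(\R^d,\nu)$ is isometric to a subquotient of $\ell_p^n$ for some $1\leq p\leq\infty$ and some finite $n$.
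\item[(ii)] For some even $m>0$, the graph of $\nu^m$ is semialgebraic and has no second sheet.
\end{itemize}
If (ii) holds, then (i) holds whenever $p^*$ is a sufficiently large integer multiple of $m$.
\end{theorem}
\begin{proof}
Corollaries \ref{cor:numerator} and \ref{cor:sheet} show that (i) implies (ii).

Assume (ii). The function $\varphi=\nu^m/|x|^m$ is a Nash function on the projective space $M=\{xx^T:|x|=1\}$. Let $\mathbb F$ be the field of rational functions on $M$. The field $\R(x)$ is purely transcendental over $\mathbb F$ and contains $|x|^m$. So the conjugates of $\nu^m$ over $\R(x)$ are $|x|^m$ times the conjugates of $\varphi$ over $\mathbb F$. Hence the graph $S$ of $\varphi$ over $M$ has no second sheet.

The derivations $x_a\partial_b$ preserve $\mathbb F$, and therefore also its algebraic extension $\mathbb F(\varphi)$. Thus the Nash functions $1/\varphi$ and $x_a\partial_b\nu/\nu$ are rational on $S$. Lemma \ref{lem:model} gives a model $Z=S$ whose ring $R$, viewed on $S^{d-1}$, contains $x_ax_b$, $\nu^{\pm m}$ and $x_a\partial_b\nu/\nu$. Since $\sum x_a^2=1$, the components of $g=\nabla\nu/\nu$ lie in $R_1$.

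Under the parametrization $x\mapsto x/\nu(x)$ of the unit sphere of $\nu$, the kernel $1-\Delta$ becomes $K(x,y)=\langle x,\nabla\nu(y)\rangle/\nu(x)$. It is odd, and both $K$ and its transpose $K^T$ satisfy the hypotheses of Lemma \ref{lem:odd}. For the exponent $p^*$ we have
$$\Phi(\nu)K=\nu(y)^{p^*}\langle x,g(y)\rangle,\qquad
\Phi(1/\nu)K^T=\nu(y)^{-p^*}\langle g(x),y\rangle .$$
Both kernels lie in $R_1\otimes R_1$ if $m$ divides $p^*$. For large $p^*$, Lemma \ref{lem:odd} gives (\ref{eq:goal}) with $\varepsilon=1$, and Lemma \ref{lem:criterion} gives (i).
\end{proof}

\begin{cor}\label{cor:forms}
Let $P$ be a form of degree $m$ in $d\geq2$ variables whose Hessian is positive definite outside the origin. For every sufficiently large $j$ there are finitely many linear forms $\lambda_i$, in $x$ and finitely many further variables $c$, such that
$$P(x)^j=\min_c\sum_i\lambda_i(x,c)^{mj}.$$
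\end{cor}
\begin{proof}
By Euler's identity $P$ is positive outside the origin, so $m$ is even. The function $\nu=P^{1/m}$ is a norm whose unit ball is an ovaloid, and the graph of $P$ has no second sheet.
\end{proof}

\section{Summary}
The ovaloids that occur as $L^p$-regions depend on the arithmetic of $p$. The thresholds for $p^*$ depend on the body, and the proofs give no explicit bounds for them or for the number of data.

\subsection{$p^*$ with even denominator}
Every semialgebraic ovaloid occurs once $p^*$ is large. This covers $p=j+\frac12$ and $p=(2j+1)/(2j-1)$ for all large $j$. So every such body occurs for exponents arbitrarily close to $\infty$ and to $1$, although both limiting exponents give only polytopes.

\subsection{$p^*$ with even numerator}
The only obstruction for a semialgebraic ovaloid and large $p^*$ is a second sheet. For example, the oval of the cubic $x_2^2=x_1^3-x_1$ bounds an ovaloid, and the unbounded branch is a second sheet. This body is an $L^p$-region for all large $p\in\frac12+\N$, but for no even $p$, and not for $p=4/3$.

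When numerator and denominator of $p^*$ are both odd, Theorem \ref{thm:even} covers the bodies without second sheet. We have not decided the remaining bodies in this case, nor the non-central regions for irrational $p$.

\subsection{Central regions}
Theorem \ref{thm:norms} decides which ovaloids are central regions for some $1\leq p\leq\infty$. Being a symmetric $L^p$-region is not enough. The ovaloid $x_1^4+x_2^4+x_1^2+x_2^2\leq1$ is an $L^p$-region for all large rational $p$. But the square of its norm is a root of the irreducible polynomial $T^2-|x|^2T-x_1^4-x_2^4$, whose other root is real and has smaller modulus. Every even power of the norm therefore has a second real branch, and the norm is not a subquotient of any $\ell_p^n$.

Finally, let $Q$ be a nonconstant form with a nontrivial real zero. For small $\varepsilon>0$, Corollary \ref{cor:forms} applies to $|x|^{2\deg Q}+\varepsilon Q^2$. So every nonempty real algebraic set of directions is the set of optimal directions of some fitting problem $\min\{\|Ax+A'c\|_p:|x|=1\}$, with $p$ as large as we please. For the equilateral triangle at $p=4/3$, this set is the whole projective line.

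\end{document}
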